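# Full Likelihood Can Lose a Factor of Order K to Sparse Pairwise Likelihood in Logistic Mixed Models with K Responses and Small Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate mixed models are often fitted two responses at a time, and the full likelihood is regarded as the ideal that this shortcut approximates. We show that the ranking can be reversed by an unbounded factor. Consider a logistic random intercept model with $K$ responses and $n$ individuals who share one design. The fitted random effects covariance is unstructured with bounded eigenvalues. The true covariance is diagonal with entries at most of order $(K/n)^{1/2}$, which includes the case of superfluous random effects.

When $K\to\infty$ and $K/n\to0$, we determine the term of order $(K/n)^{1/2}$ in the error of the maximum likelihood fixed effects, on average over responses. It is deterministic, is given by a deformed semicircle law, and remains when the zero coefficients are known. For identically distributed responses with nonzero fixed effects, it is present exactly when the true variance lies below an explicit threshold. In the same models, under a minimum signal condition and with suitable tuning, the APLES estimator of Hui, Müller and Welsh is selection consistent and has squared error of order $1/n$ per response. Below the threshold, moving to the full likelihood therefore multiplies the squared error by a factor of order at least $K$.

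**Keywords:** boundary parameter, composite likelihood, multivariate longitudinal data, oracle property, pairwise fitting, semicircle law

## 1 Introduction

A panel questionnaire may record dozens of items on each person at each wave. A multivariate generalized linear mixed model (GLMM) gives each item its own fixed and random effects, and links the items through an unstructured covariance matrix. Its likelihood involves an integral whose dimension grows with the number of items. Fieuws and Verbeke (2006) therefore proposed fitting every bivariate model and averaging the results. Hui, Müller and Welsh (2017), hereafter HMW, developed these fits into a selection method, Approximate Pairwise Likelihood Estimation and Shrinkage (APLES).

The oracle theorem of HMW compares APLES with a pairwise likelihood fit of the true model, for a fixed number of responses and an interior parameter. Two improvements suggest themselves. One is to aim for the full likelihood fit of the true model, which under the usual regularity conditions is at least as efficient as any composite likelihood fit (Varin et al., 2011; Xu et al., 2016). The other, which HMW state to be possible but do not pursue, is to allow random effects with zero variance. In this article we show that the two conflict. Once small or superfluous random effects are allowed, the full likelihood oracle can have a worse rate of convergence than APLES.

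The mechanism is as follows. Sampling error in the associations between $K$ responses forms a random matrix with eigenvalues of both signs and of order $(K/n)^{1/2}$. A fitted covariance matrix can follow the positive eigenvalues but not the negative ones, so its diagonal is inflated by that order. In a logistic model, random effects pull the marginal probabilities towards one half (Zeger et al., 1988), and the fixed effects move to compensate. A bivariate fit meets the same constraint only in dimension two.

For fixed dimension, estimation on a boundary is described by projecting a normal vector onto a cone (Self and Liang, 1987; Geyer, 1994). Shedden and Ekvall (2026) give recent methods for inference near the boundary in linear mixed models. For Gaussian variance components, the effects of the semidefinite constraint have long been studied (Hill and Thompson, 1978; Amemiya, 1985), and Fan and Johnstone (2019) derive high-dimensional spectra for unconstrained estimators. The closest work we know is that of Pavlyshyn et al. (2022), whose simulations show eigenvalue biases in constrained Gaussian fits with many traits, and smaller eigenvalues for pairwise fits. In those balanced Gaussian models the estimated mean is unaffected.

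Maximum likelihood is also known to fail in other problems with many parameters. Hjort and Varin (2008) note that a composite likelihood repairs the Neyman–Scott problem, and Sur and Candès (2019) establish inflation of logistic regression coefficients when the number of covariates is proportional to $n$. Here each response has a fixed number of coefficients, and the root-$n$ rate is lost however slowly $K$ diverges. We are not aware of an earlier result of this kind for the exact likelihood of a multivariate GLMM.

We work with logistic random intercept models that have a common design, a small diagonal true covariance, and a fitted covariance with bounded eigenvalues. There are four contributions.

1. We find the term of order $(K/n)^{1/2}$ in the error of every global likelihood maximizer, throughout the range $K\to\infty$, $K=o(n)$.
2. For identically distributed responses, we find the exact variance threshold at which this term vanishes. Below it, we obtain inconsistency when $K/n$ has a small positive limit.
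3. Under signal and tuning conditions, we prove that APLES keeps selection consistency and the parametric rate for polynomially many responses.
4. We show that the centered normal limit in the theorem of HMW does not extend to zero variances, even for the fixed effects and fixed $K$.

## 2 Multivariate Logistic Mixed Models

Let $y_{ijk}\in\{0,1\}$ be response $k=1,\dots,K$ of individual $i=1,\dots,n$ at time $j=1,\dots,m$. Individuals are independent and share an $m\times p_f$ design matrix $X$ with rows $x_j^T$. Given $b_i\sim\mathcal N_K(0,\Sigma)$, the responses are independent with
$$
P(y_{ijk}=1\mid b_i)=F(x_j^T\beta_k+b_{ik}),\qquad F(t)=(1+e^{-t})^{-1}.
$$
Write $\Psi=(\beta_1,\dots,\beta_K,\Sigma)$, let $\ell(\Psi)$ be the exact marginal log-likelihood, and mark true values with a superscript $0$.

For the full likelihood fit, response $k$ uses a nonrandom working set of covariates that contains the intercept and the support of $\beta_k^0$. The smallest such sets give the oracle fit, and the largest give the saturated fit. Let $X_k$ be the corresponding submatrix of $X$, with rows $x_{jk}^T$. We identify coefficient vectors with their restrictions to the working set.

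Put
$$
p_{jk}=F(x_j^T\beta_k^0),\qquad v_{jk}=p_{jk}(1-p_{jk}),\qquad a_k=\sum_jv_{jk},
$$
and let $p_k=(p_{jk})_j$ and $V_k=\operatorname{diag}(v_{jk})_j$. Define
$$
\gamma_k=(X_k^TV_kX_k)^{-1}X_k^TV_k(p_k-\tfrac12\mathbf 1),
$$
$$
\kappa_k=a_k^{-2}\Big\{\sum_{j\ne j'}v_{jk}v_{j'k}+2\sum_jv_{jk}\big(p_{jk}-\tfrac12-x_{jk}^T\gamma_k\big)^2\Big\}.
$$
The vector $\gamma_k$ is the change in $\beta_k$ that compensates for an increase in $\Sigma_{kk}$, per unit of variance near zero. The number $\kappa_ka_k^2/2$ is the information for $\Sigma_{kk}$ at $\Sigma=0$ after profiling out $\beta_k$.

## 3 Estimation by Full and Pairwise Likelihood

Fix any $M>0$. The full likelihood estimator $\hat\Psi$ is any maximizer of $\ell$ over
$$
\Omega=\{\Psi:\ \beta_k\text{ is unrestricted on its working set},\ \ 0\preceq\Sigma\preceq MI\}.
$$

APLES uses all $p_f$ covariates. For $r<s$, let $\Psi_{rs}=(\beta_r,\Sigma_{rr},\beta_s,\Sigma_{ss},\Sigma_{rs})$. Let $\tilde\Psi_{rs}$ maximize the bivariate likelihood, with the $2\times2$ covariance between $0$ and $MI$. Let $H_{rs}$ be the negative Hessian of the bivariate log-likelihood there, extended by continuity to singular covariances. Following HMW, put
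$$
\ell_{\rm APL}(\Psi)=-\frac12\sum_{r<s}(\Psi_{rs}-\tilde\Psi_{rs})^TH_{rs}(\Psi_{rs}-\tilde\Psi_{rs}),
$$
and let $\tilde\beta_{kd}$ be the fixed effects at its maximizer. The APLES estimator $\hat\Psi^{\rm P}$ maximizes
$$
\ell_{\rm APL}(\Psi)-n\lambda\sum_{d=2}^{p_f}\Big\{\sum_kw_{kd}|\beta_{kd}|+\bar w_d\Big(\sum_k\beta_{kd}^2\Big)^{1/2}\Big\},
$$
where $w_{kd}=\tilde\beta_{kd}^{-2}$ and $\bar w_d=(\sum_k\tilde\beta_{kd}^2)^{-1}$. As in the algorithm of HMW, these last two maximizations are unconstrained.

## 4 Theoretical Properties

Let $\delta=(K/n)^{1/2}$. True parameters and working sets may change with $n$. We use the following conditions.

**(A1)** The matrix $X$ is fixed, has $m\ge2$ rows and full column rank, and has first column $\mathbf 1$. Also $\max_k\|\beta_k^0\|\le B_0$ and $\Sigma^0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$.

**(A2)** $K\to\infty$, $K/n\to0$, and $\tau_k:=a_k\sigma_k^2/\delta\le\tau_{\max}$ for all $k$.

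**(A3)** Every nonzero $|\beta_{kd}^0|$ is at least $b_0>0$. The rescaled tuning parameter $\lambda_*=\lambda/(K-1)$ satisfies $n^{1/2}\lambda_*\to0$ and $n\lambda_*\to\infty$.

For fixed $K$, the tuning condition is that of HMW. The rescaling reflects the $K-1$ fits in which each response appears. Unless stated otherwise, positive constants $c,C$ depend only on $X,B_0,M,\tau_{\max}$ and $b_0$. Under (A1), all $a_k$ and $\kappa_k$ lie in $[c,C]$. All proofs are in the Supplementary Material below.

### 4.1 The Error of Full Likelihood

For $D\in\mathbb R^K$ there is a unique analytic self-map $\mathfrak m$ of the upper half plane satisfying
$$
\mathfrak m(\zeta)=\frac1K\sum_k\frac1{D_k-\zeta-\mathfrak m(\zeta)}
$$
(Pastur, 1972). It is the Stieltjes transform of the free convolution of the semicircle law on $[-2,2]$ with the empirical law of $D$. This convolution is supported in $[\min D_k-2,\max D_k+2]$.

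The $k$th summand is also a self-map of the upper half plane, asymptotic to $-1/\zeta$. It is therefore the Stieltjes transform of a probability measure $\nu_k$. The $\nu_k$ average to the free convolution, so they are supported in the same interval. Expansion at infinity shows that $\nu_k$ has mean $D_k$ and variance one.

Write $x_\pm=\max(\pm x,0)$, and consider the equations
$$
\kappa_kt_k=\int x_-\,d\nu_k(x),\qquad D_k=\tau_k+(1-\kappa_k)t_k,\qquad k=1,\dots,K. \tag{1}
$$

**Lemma 1.** *Assume (A1) and $\max_k\tau_k\le\tau_{\max}$.*

*(a) System (1) has a solution, and every solution lies in $[0,C]^K$.*

*(b) If $\Sigma^0=0$, every solution has $\min_kt_k\ge c$.*

*(c) If $\kappa_k=\kappa$ and $\tau_k=\tau$ for all $k$, a solution is $t_k=t(\kappa,\tau)$, the unique root of*
$$
\kappa t=\frac1{2\pi}\int_{-2}^2\{x+\tau+(1-\kappa)t\}_-\,(4-x^2)^{1/2}\,dx. \tag{2}
$$
*This root is continuous in $\tau$, positive for $\tau<2$, and zero for $\tau\ge2$.*

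Our main result identifies these numbers with the error of maximum likelihood.

**Theorem 1.** *Assume (A1) and (A2), and let $(t_k)$ solve (1). With probability tending to one, $\ell$ has a maximizer over $\Omega$. For any choice of maximizer,*
$$
\frac1K\sum_{k=1}^K\Big\|\Big(\frac nK\Big)^{1/2}(\hat\beta_k-\beta_k^0)-\frac{t_k}{a_k}\gamma_k\Big\|\xrightarrow{p}0,
\qquad
\frac1K\sum_{k=1}^K\Big|\Big(\frac nK\Big)^{1/2}(\hat\Sigma_{kk}-\sigma_k^2)-\frac{t_k}{a_k}\Big|\xrightarrow{p}0.
$$

The theorem covers $n^{1/2}\ll K\ll n$, where the model has many more parameters than individuals. The leading error is deterministic, and when nonzero it is larger than the usual standard error by a factor of order $K^{1/2}$.

**Corollary 1.** *Assume (A1).*

*(a) Suppose (A2) holds, $\Sigma^0=0$, and $\min_k\|\beta_k^0\|\ge b_0$. Then $\|\hat\beta_k-\beta_k^0\|\ge c(K/n)^{1/2}$ for all but $o_p(K)$ responses.*

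*For the remaining parts, let all responses have the same fixed $\beta^0\ne0$, the same fixed working set, and the same variance $\sigma^2$.*

*(b) If (A2) holds and $a\sigma^2/\delta\to\tau$, then*
$$
\Big(\frac nK\Big)^{1/2}\frac1K\sum_k\|\hat\beta_k-\beta^0\|\xrightarrow{p}L(\tau):=\frac{t(\kappa,\tau)\|\gamma\|}{a},
$$
*and $L(\tau)>0$ if and only if $\tau<2$.*

*(c) Fix $\tau\in[0,2)$ and $\epsilon_0>0$. There is $\alpha_0>0$ such that, if $K/n\to\alpha\in(0,\alpha_0)$ and $\sigma^2=\tau\alpha^{1/2}/a$, then*
$$
\liminf_{n\to\infty}P\Big\{\frac1K\sum_k\|\hat\beta_k-\beta^0\|\ge\tfrac12L(\tau)\alpha^{1/2}\Big\}\ge1-\epsilon_0.
$$

The threshold in (b) is $\sigma^2=2(K/n)^{1/2}/a$. This is far above the scale $n^{-1/2}$ at which a univariate fit detects a variance component. Each random effect can thus be clearly present while the joint fit is still distorted by the boundary. Part (c) with $\tau>0$ gives inconsistency at a positive definite covariance whose eigenvalues do not change with $n$.

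### 4.2 The Error of APLES

**Theorem 2.** *There is $\sigma_*>0$, depending only on $X,B_0$ and $M$, with the following property. Assume (A1), (A3), $\max_k\sigma_k\le\sigma_*$, $K\ge2$ and $\log K=O(\log n)$. Then:*

*(a) With probability tending to one, APLES is well defined, and its nonzero penalized coefficients are exactly the truly nonzero ones.*

*(b) $K^{-1}\sum_k\|\hat\beta_k^{\rm P}-\beta_k^0\|^2=O_p(1/n)$.*

*(c) If $K$ and the $\beta_k^0$ are fixed, all coefficients are nonzero, and $\Sigma^0=0$, then $n^{1/2}(\hat\beta_k^{\rm P}-\beta_k^0)$ does not converge to a centered normal law for any $k$.*

Under (A3), in the setting of Corollary 1(a), or of Corollary 1(b) with $\tau<2$, the two theorems give
$$
\frac{\sum_k\|\hat\beta_k^{\rm P}-\beta_k^0\|^2}{\sum_k\|\hat\beta_k-\beta_k^0\|^2}=O_p(1/K).
$$
This holds even when the full likelihood fit is given the true support and APLES has to find it. Theorem 2 also shows how far the interior condition of HMW can be relaxed in these models. Selection consistency and the rate survive at zero variance, but the centered normal limit does not.

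## 5 Examples

The following calculations evaluate the leading term in Theorem 1 at $\Sigma^0=0$. They are asymptotic values, not simulation results.

Take four waves, an intercept only, and success probability $0.1$. Then $a=0.36$, $\gamma=-0.4$ and $\kappa=3/4$, and (2) gives $t\approx0.488$. The leading error in the intercept is about $-0.54(K/n)^{1/2}$. Its magnitude is about $0.33K^{1/2}$ times the logistic regression standard error $(na)^{-1/2}$.

The error can also create effects. Take $x_j=(1,u_j,u_j^2)^T$ at times $u_j=-1,0,1$, let $\beta_k^0=(1,1,0)^T$, and use the saturated working set. The third entry of $\gamma_k$ is
$$
\{F(0)-2F(1)+F(2)\}/2\approx-0.041.
$$
Full likelihood thus finds spurious curvature of order $(K/n)^{1/2}$ in almost every response. If $K/\log n\to\infty$ and $K=o(n)$, thresholding its estimates at any fixed multiple of $(\log n/n)^{1/2}$ retains almost all of these false effects. Under (A3), APLES removes all of them with probability tending to one.

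## 6 Discussion

An oracle property is only as useful as its oracle. In the models studied here, a selection method that reproduced the full likelihood fit of the true fixed effects model would be less accurate than APLES below the variance threshold. Pairwise fitting has a statistical advantage there, because it imposes positive semidefiniteness only in small dimension.

The results have several limits. The lower bound concerns maximum likelihood with an unstructured covariance, and penalizing that covariance may avoid it. The true responses are independent, so we make no claim that APLES improves on separate fits. The proof uses a common design, the canonical link, and a fixed bound on the fitted eigenvalues, although the leading term does not depend on that bound. We have not treated ordinal responses, strongly correlated true random effects, or data-driven tuning. At and above the threshold, we show that the average error is $o_p\{(K/n)^{1/2}\}$ but do not determine its order.

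## Supplementary Material

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A subscript $\pm$ denotes the positive or negative part. The symbol $\mathbb P_n$ averages over individuals. Put
$$
A=\operatorname{diag}(a_k),\qquad \kappa_*=\min(1,\kappa_1,\dots,\kappa_K),\qquad \varepsilon=\delta\{\log(1/\delta)\}^{1/2}.
$$
Write $F'_{jk},F''_{jk},F'''_{jk}$ for derivatives at $x_j^T\beta_k^0$.

### S1 Tools

We use three published results, together with Gaussian concentration for Lipschitz functions.

**(T1)** If $b$ has a log-concave density with respect to $\mathcal N(0,\Sigma)$, then $\operatorname{Var}f(b)\le\mathbb E(\nabla f^T\Sigma\nabla f)$ for smooth $f$ (Brascamp and Lieb, 1976). In particular, $\operatorname{Cov}(b)\preceq\Sigma$ and $\mathbb E(b_k-\mathbb Eb_k)^4\le5\Sigma_{kk}^2$.

**(T2)** Let $\xi_1,\dots,\xi_s\in\mathbb R^K$ be i.i.d. and centered, with independent bounded coordinates whose variances are bounded below. With probability at least $1-2e^{-x}$,
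$$
\Big\|\sum_i(\xi_i\xi_i^T-\mathbb E\xi_i\xi_i^T)\Big\|\le C\big[\{s(K+x)\}^{1/2}+K+x\big]
$$
(Vershynin, 2018, Theorem 4.6.1).

**(T3)** Say that $Z$ has convex concentration if $P\{|f(Z)-\mathbb Ef(Z)|\ge x\}\le2e^{-cx^2}$ for every convex 1-Lipschitz $f$ and all $x>0$. Independent binary variables have this property with an absolute constant (Talagrand, 1995). For centered $Z$, it implies
$$
P\{|Z^TBZ-\mathbb EZ^TBZ|\ge x\}\le2\exp\{-c'\min(x^2/\|B\|_F^2,\ x/\|B\|)\},
$$
where $c'$ depends only on $c$ (Adamczak, 2015).

*Derivatives of the likelihood.* Let $Y_{ik}=\sum_jy_{ijk}$. Write $\langle\cdot\rangle_i$ and $\operatorname{Cov}_i$ for moments of the random effect $b$ given the data of individual $i$, under $\Psi$. Define
$$
\varphi_{ik}(b)=Y_{ik}-\sum_jF(x_j^T\beta_k+b_k),\qquad g_i=\langle\varphi_i\rangle_i,\qquad \mu_i=\langle b\rangle_i,
$$
$$
G_i=g_ig_i^T+\operatorname{Cov}_i(\varphi_i)-\operatorname{diag}\Big\langle\sum_jF'(x_j^T\beta_k+b_k)\Big\rangle_i,\qquad G=\mathbb P_nG_i. \tag{3}
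$$
With $\bar y_k=(\mathbb P_ny_{ijk})_j$, differentiation and Gaussian integration by parts give
$$
n^{-1}\partial_{\beta_k}\ell=X_k^T\{\bar y_k-\mathbb P_n\langle F(X_k\beta_k+b_k\mathbf 1)\rangle_i\},\qquad n^{-1}d_\Sigma\ell=\tfrac12\operatorname{tr}(G\,d\Sigma). \tag{4}
$$
The second identity holds along any segment of positive semidefinite matrices. Since $\|G_i\|_*\le CK$,
$$
|\ell(\Psi)-\ell(\Psi')|\le CnK\big(\|\beta-\beta'\|_\infty+\|\Sigma-\Sigma'\|\big). \tag{5}
$$

Integration by parts also gives $\langle b\rangle_i=\Sigma g_i$ and $\langle bb^T\rangle_i=\Sigma+\Sigma G_i\Sigma$. The conditional likelihood is log-concave in $b$, so (T1) applies. Together with (3) and $F'\le1/4$, this yields
$$
\mu_i=\Sigma g_i,\qquad \Sigma-\tfrac m4\Sigma^2\preceq\operatorname{Cov}_i(b)\preceq\Sigma. \tag{6}
$$

*A typical event.* Let $q_k(\Psi)=(\mathbb E_\Psi y_{1jk})_j$ and $\Gamma(\Psi)=\operatorname{Cov}_\Psi(Y_1)$. Under (A1) and (A2), Taylor expansion gives
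$$
q_{jk}^0=p_{jk}+\tfrac12F''_{jk}\sigma_k^2+O(\delta^2),\qquad
\Gamma_{kk}^0=a_k+\Big(a_k^2+\tfrac12\sum_jF'''_{jk}\Big)\sigma_k^2+O(\delta^2). \tag{7}
$$
Put
$$
u_i=Y_i-\bar Y,\qquad \hat\Gamma=\mathbb P_nu_iu_i^T,\qquad \xi_i=A^{-1/2}(Y_i-\mathbb EY_i).
$$
Let $W$ be the matrix $\delta^{-1}\mathbb P_n\xi_i\xi_i^T$ with its diagonal set to zero. Let $\mathcal E$ be the event that all $\bar y_{jk}$ lie in $[c,1-c]$ and
$$
\sum_k\{\|\bar y_k-q_k^0\|^2+(\hat\Gamma_{kk}-\Gamma_{kk}^0)^2\}\le C\delta^2, \tag{8}
$$
$$
\|\mathbb P_n\xi_i\xi_i^T-I\|+\|\hat\Gamma-A\|\le C\delta,\qquad \|W\|\le C, \tag{9}
$$
$$
\Big\|\frac1n\sum_{i\in J}u_iu_i^T\Big\|\le C\{\delta^2+(|J|/n)^{1/2}\}\quad\text{for all }J\subset\{1,\dots,n\}. \tag{10}
$$

Then $P(\mathcal E)\to1$. The bound on $\bar y_{jk}$ follows from Hoeffding's inequality. The summands in (8) are independent with second moments $O(n^{-2})$, so Chebyshev's inequality applies. Inequality (9) follows from (T2), (7) and (8). For (10), apply (T2) to each set of size $s$ with $x=K+2s\log(en/s)$, and take a union bound. By (8), centering at $\bar Y$ adds only $O(\delta^2)$.

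### S2 Proof of Lemma 1

Put $s_k=\tau_k+t_k$. Because $\nu_k$ has mean $D_k$, system (1) is equivalent to
$$
s_k=\int x_+\,d\nu_k(x),\qquad D_k=\kappa_k\tau_k+(1-\kappa_k)s_k. \tag{11}
$$
For $s\ge0$, the support bound shows that the integral is at most
$$
2+\max_l\kappa_l\tau_l+(1-\kappa_*)\max_ls_l.
$$
Hence the map in (11) preserves $[0,\bar s]^K$, where $\bar s=(2+\max_l\kappa_l\tau_l)/\kappa_*$, and every fixed point lies in this box.

For $\operatorname{Im}\zeta\ge2$, the equation for $\mathfrak m(\zeta)$ is a contraction with constant $1/4$. Thus $\mathfrak m(\zeta)$ is continuous in $D$, each $\nu_k$ is weakly continuous in $D$, and the map in (11) is continuous. Brouwer's theorem gives a solution. Nonnegativity of $t_k$ follows from (1), proving (a).

If all $\tau_k=0$, then
$$
(1+\kappa_k)t_k=\int|x|\,d\nu_k\ge c\int x^2\,d\nu_k\ge c,
$$
because $\nu_k$ has bounded support and variance one. This proves (b).

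When the $D_k$ are equal, each $\nu_k$ is a shifted semicircle law, which gives (2). The left side of (2) minus the right side has derivative in $t$ between $\min(1,\kappa)$ and $\max(1,\kappa)$. It is 1-Lipschitz in $\tau$. At $t=0$ it is negative for $\tau<2$ and zero otherwise. This proves (c). ∎

### S3 Localizing the Global Maximizer

Write $h_k=\hat\beta_k-\beta_k^0$.

**Lemma S1.** *Under (A1) and (A2), with probability tending to one, a maximizer exists and every maximizer satisfies*
$$
\sum_k\min(1,\|h_k\|^2)+\|\hat\Sigma\|_F^2\le CK\varepsilon^2.
$$

*Proof.* We use the method of tests and nets of Le Cam (1973). Define
$$
r(\Psi)^2=\sum_k\|q_k(\Psi)-p_k\|^2+\|\Gamma(\Psi)-A\|_F^2.
$$

*Step 1: moments control parameters.* We claim that, for every $K$ and every $\Psi\in\Omega$,
$$
\sum_k\min(1,\|\beta_k-\beta_k^0\|^2)+\|\Sigma\|_F^2\le Cr(\Psi)^2. \tag{12}
$$
Call $k$ good if $\|q_k-p_k\|\le c_0$, where $c_0$ is small enough to keep the $q_{jk}$ away from zero and one. At most $Cr^2$ indices are bad. Each bad index, with its row and column of $\Sigma$, contributes at most $1+2M^2$ to the left side.

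For good $k$, the vector $\beta_k$ is bounded, because $\Sigma_{kk}\le M$. We use the Gaussian identity
$$
\operatorname{Cov}\{f_1(b_k),f_2(b_l)\}=\Sigma_{kl}\int_0^1\mathbb E\big[f_1'(b_k)\,f_2'\{\theta b_l+(1-\theta^2)^{1/2}b_l'\}\big]d\theta,
$$
where $b'$ is an independent copy of $b$. If $f_1,f_2$ are bounded translates of $F$, the integral is at least $c$. Hence, for good $k\ne l$, we have $c|\Sigma_{kl}|\le|\Gamma_{kl}|$. Since $m\ge2$, we also have
$$
c\Sigma_{kk}\le\Gamma_{kk}-\sum_jq_{jk}(1-q_{jk})\le|\Gamma_{kk}-a_k|+C\|q_k-p_k\|.
$$
Finally, $|q_{jk}-F(x_j^T\beta_k)|\le C\Sigma_{kk}$. Full column rank then gives $\|\beta_k-\beta_k^0\|\le C(\|q_k-p_k\|+\Sigma_{kk})$. Squaring and summing proves (12).

*Step 2: concentration under each $\Psi\in\Omega$.* Let $f$ be a convex 1-Lipschitz function of the whole array $(y_{ijk})$. Given the random effects $\mathbf b=(b_{ik})$, it has subgaussian deviations by (T3). The derivative of $\mathbb E(f\mid\mathbf b)$ in a unit direction $(e_{ik})$ is
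$$
\operatorname{Cov}\Big(f,\ \sum_{i,k}e_{ik}Y_{ik}\,\Big|\,\mathbf b\Big),
$$
which is bounded by Cauchy–Schwarz. Gaussian concentration and $\|\Sigma\|\le M$ now show that the array has convex concentration under $P_\Psi$. In particular, $\|\Gamma(\Psi)\|\le C$.

We deduce that, for a sufficiently large $C_1$,
$$
P_\Psi(\mathcal E)\le2e^{-cnr(\Psi)^2}\qquad\text{whenever }r(\Psi)^2\ge C_1K\delta^2. \tag{13}
$$
On $\mathcal E$, both $(\sum_k\|\bar y_k-p_k\|^2)^{1/2}$ and $\|\hat\Gamma-A\|_F$ are at most $CK^{1/2}\delta$.

Suppose first that the means contribute at least half of $r^2$. On $\mathcal E$, the projection of $\bar y$ in the direction of $q(\Psi)-p$ then deviates from its $P_\Psi$-mean by at least $cr$. This statistic is linear and $n^{-1/2}$-Lipschitz, which gives (13).

Otherwise, put $B=\Gamma(\Psi)-A$, so that $\|B\|_F^2\ge r^2/2$ and $\|B\|\le C$. The statistic $\operatorname{tr}(B\hat\Gamma)$ is a quadratic form in the $P_\Psi$-centered array. Its matrix has Frobenius norm at most $Cn^{-1/2}\|B\|_F$ and operator norm at most $C/n$. Its mean is
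$$
(1-n^{-1})\operatorname{tr}\{B\Gamma(\Psi)\}=\operatorname{tr}(BA)+\|B\|_F^2+O(K^{1/2}\|B\|_F/n).
$$
On $\mathcal E$, its value is at most $\operatorname{tr}(BA)+CK^{1/2}\delta\|B\|_F$. The deviation is at least $\|B\|_F^2/2$, and (T3) gives (13).

*Step 3: a net.* On $\mathcal E$, the sample proportions lie in $[c,1-c]$, so $\ell(\beta,0)\le-cn\sum_k\|\beta_k\|$. By (5), $\ell(\beta,\Sigma)\le\ell(\beta,0)+CnK$ and $\ell(\Psi^0)\ge-CnK$. Also $\Psi^0\in\Omega$ for large $n$. Maximizers therefore exist and satisfy $\|\hat\beta\|_\infty\le CK$.

By a volume bound, this part of $\Omega$ has a deterministic $\delta^2$-net, in the norm in (5), with log-cardinality at most $CK^2\log(1/\delta)$. A net point $\Psi$ nearest to a maximizer satisfies $\ell(\Psi)\ge\ell(\Psi^0)-CK^2$. For each fixed net point, a change of measure gives
$$
P_{\Psi^0}\{\mathcal E,\ \ell(\Psi)\ge\ell(\Psi^0)-CK^2\}\le e^{CK^2}P_\Psi(\mathcal E).
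$$
By (13) and a union bound, with probability tending to one all net points with this likelihood property have $r^2\le CK\varepsilon^2$. Apply (12). Passing back from the net point to the maximizer changes the constant and adds $O(K\delta^4)$. ∎

### S4 Linearizing the Likelihood Equations

Lemma S1 allows some eigenvalues of $\hat\Sigma$ to be of order one. We therefore control remainders in nuclear norm. Define
$$
S=\delta^{-1}A^{1/2}\hat\Sigma A^{1/2},\qquad \mathcal D(S)=\operatorname{diag}\{\kappa_k\tau_k+(1-\kappa_k)S_{kk}\}.
$$

**Lemma S2.** *Assume (A1) and (A2). On the intersection of $\mathcal E$ with the event of Lemma S1, every maximizer satisfies*
$$
\sum_k\|h_k-\gamma_k(\hat\Sigma_{kk}-\sigma_k^2)\|=o(K\delta), \tag{14}
$$
$$
\big\|\delta^{-1}A^{-1/2}GA^{-1/2}-\{W-S+\mathcal D(S)\}\big\|_*=o(K). \tag{15}
$$

*Proof.* All quantities are evaluated at the maximizer, and we write $\Sigma$ for $\hat\Sigma$. The intercept equations in (4) give $\mathbb P_ng_i=0$. Hence $\mathbb P_n\mu_i=0$ by (6).

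*Step 1: the size of the conditional means.* By (6) and boundedness of $F$ and its derivatives,
$$
|\langle F(x_j^T\hat\beta_k+b_k)\rangle_i-F(x_j^T\beta_k^0+\mu_{ik})|\le C\{\min(1,\|h_k\|)+\Sigma_{kk}\}.
$$
The mean value theorem, (7), (8) and Lemma S1 then give
$$
g_i=u_i-\Lambda_i\mu_i+\iota_i,
$$
where $\Lambda_i$ is diagonal with entries in $[0,m/4]$ and $\|\iota_i\|^2\le CK\varepsilon^2$. Thus $(I+\Sigma\Lambda_i)\mu_i=\Sigma(u_i+\iota_i)$. The identity
$$
(I+\Sigma\Lambda_i)^{-1}=I-\Sigma^{1/2}(I+\Sigma^{1/2}\Lambda_i\Sigma^{1/2})^{-1}\Sigma^{1/2}\Lambda_i
$$
shows that the inverse is bounded. Therefore
$$
\mathbb P_n\|\mu_i\|^2\le C\operatorname{tr}(\Sigma^2\hat\Gamma)+CK\varepsilon^2\le CK\varepsilon^2.
$$

We next remove the truncation on $h_k$. For $y\in[c,1-c]$, we have $x\{y-F(x)\}\le1-c|x|$. It follows that
$$
\eta\{y-F(\eta+b)\}\le1-c|\eta|+2|b|.
$$
Multiplying the score equation for $\beta_k$ by $\hat\beta_k^T$ and using this inequality gives $\|h_k\|^2\le C(1+\mathbb P_n\mu_{ik}^2)$. At most $CK\varepsilon^2$ indices have $\|h_k\|>1$. Hence $\sum_k\|h_k\|^2\le CK\varepsilon^2$.

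Put
$$
z_{ik}=\|h_k\|+|\mu_{ik}|+\{(\Sigma^2)_{kk}\}^{1/2},\qquad Z_k=(\mathbb P_nz_{ik}^2)^{1/2}.
$$
Then $\Sigma_{kk}\le z_{ik}$, and the preceding bounds with Hölder's inequality give
$$
\sum_k\mathbb P_nz_{ik}^\theta\le\sum_kZ_k^\theta\le CK\varepsilon^\theta\qquad(1\le\theta\le2). \tag{16}
$$

*Step 2: an expansion of conditional moments.* Let $f$ be $F$ or $F'$. Expand first about $x_j^T\hat\beta_k+\mu_{ik}$. By (6), the conditional variance of $b_k$ is $\Sigma_{kk}+O\{(\Sigma^2)_{kk}\}$. By (T1), its third absolute central moment is $O(\Sigma_{kk}^{3/2})$. Now expand about $x_j^T\beta_k^0$. Since the derivatives of $f$ are bounded and $\|\Sigma\|\le M$,
$$
\langle f(x_j^T\hat\beta_k+b_k)\rangle_i=f_{jk}+f'_{jk}(x_{jk}^Th_k+\mu_{ik})+\tfrac12f''_{jk}\Sigma_{kk}+O\{\min(z_{ik},z_{ik}^{3/2})\}. \tag{17}
$$

Insert (17) and (7) in the score equation (4). Using $\mathbb P_n\mu_i=0$ and $-F''_{jk}/2=v_{jk}(p_{jk}-1/2)$, we obtain
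$$
h_k=\gamma_k(\Sigma_{kk}-\sigma_k^2)+O(Z_k^{3/2}+\delta^2+\|\bar y_k-q_k^0\|).
$$
The remainders sum to $O(K\varepsilon^{3/2}+K^{1/2}\delta)=o(K\delta)$. This proves (14).

*Step 3: the first term of $G$.* Let $e_{ik}$ be the sum over $j$ of the remainders in (17) for $f=F$. Since $\mathbb P_ng_i=0$,
$$
\tilde g_i:=g_i-u_i=-A\mu_i-(e_i-\bar e),\qquad \mathbb P_n\|\tilde g_i\|^2\le CK\varepsilon^2.
$$
Using $\mu_i=\Sigma(u_i+\tilde g_i)$ and $\mathbb P_nu_i=0$, we get
$$
\mathbb P_n\tilde g_iu_i^T=-A\Sigma A-A\Sigma(\hat\Gamma-A)-A\Sigma\,\mathbb P_n\tilde g_iu_i^T-\mathbb P_ne_iu_i^T. \tag{18}
$$
For scalars $c_i$ supported on a set $J$, Cauchy–Schwarz gives
$$
\|\mathbb P_nc_iu_i\|^2\le(\mathbb P_nc_i^2)\,\Big\|n^{-1}\sum_{i\in J}u_iu_i^T\Big\|. \tag{19}
$$

The second term on the right of (18) has nuclear norm at most $C\delta\operatorname{tr}\Sigma\le CK\varepsilon^2$. By (19), the third has nuclear norm at most
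$$
C\|\Sigma\|_F\|\mathbb P_n\tilde g_iu_i^T\|_F\le CK\varepsilon^2.
$$

For the fourth, let $J_k=\{i:z_{ik}>\varepsilon^{1/2}\}$, so that $|J_k|/n\le Z_k^2/\varepsilon$. We have $|e_{ik}|\le Cz_{ik}$ on $J_k$, and $|e_{ik}|\le C\varepsilon^{1/4}z_{ik}$ elsewhere. By (9), (10) and (19),
$$
\|\mathbb P_ne_{ik}u_i\|\le CZ_k(\varepsilon^{1/4}+\delta+\varepsilon^{-1/4}Z_k^{1/2}).
$$
The nuclear norm of a matrix is at most the sum of its row norms. Thus (16) bounds the fourth term by $CK\varepsilon^{5/4}$. Expanding $g_i=u_i+\tilde g_i$, we conclude that
$$
\|\mathbb P_ng_ig_i^T-\hat\Gamma+2A\Sigma A\|_*\le CK\varepsilon^{5/4}. \tag{20}
$$

*Step 4: the second term of $G$.* Write $\varphi_i=-Ab+\chi_i$. The coordinate $\chi_{ik}$ depends only on $b_k$, and
$$
|\chi_{ik}'|\le C\min(1,\|h_k\|+|b_k|).
$$
By (T1), its conditional variance is at most $C\Sigma_{kk}\min(1,z_{ik}^2+z_{ik})\le Cz_{ik}^2$. Cauchy–Schwarz and (6) give
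$$
\|\operatorname{Cov}_i(\varphi_i)-A\Sigma A\|_*\le C\Big\{\|\Sigma\|_F^2+\Big(\operatorname{tr}\Sigma\sum_kz_{ik}^2\Big)^{1/2}+\sum_kz_{ik}^2\Big\}.
$$
By (16), the average of the right side is at most $CK\varepsilon^{3/2}$.

*Step 5: assembly.* Apply (17) with $f=F'$ to the last term of (3). With (20) and Step 4, this gives
$$
G=\hat\Gamma-A\Sigma A-\operatorname{diag}\Big(a_k+\sum_jF''_{jk}x_{jk}^Th_k+\tfrac12\sum_jF'''_{jk}\Sigma_{kk}\Big)
$$
up to a nuclear norm error $O(K\varepsilon^{5/4})=o(K\delta)$. By (8),
$$
\|\hat\Gamma-\delta A^{1/2}WA^{1/2}-\operatorname{diag}(\Gamma^0_{kk})\|_*\le CK^{1/2}\delta=o(K\delta).
$$
The identity $F'''_{jk}=v_{jk}\{(1-2p_{jk})^2-2v_{jk}\}$ and the normal equations defining $\gamma_k$ imply
$$
\tfrac12\sum_jF'''_{jk}+\sum_jF''_{jk}x_{jk}^T\gamma_k=(\kappa_k-1)a_k^2.
$$
Substituting (7) and (14), we obtain
$$
G=\delta A^{1/2}WA^{1/2}-A\Sigma A+\operatorname{diag}\big[a_k^2\{\kappa_k\sigma_k^2+(1-\kappa_k)\Sigma_{kk}\}\big]
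$$
up to a nuclear norm error $o(K\delta)$. This is (15). ∎

### S5 A Random Matrix Lemma

The semicircle limit for sample covariance matrices with $K/n\to0$ is due to Bai and Yin (1988). We need a version for diagonal entries, which follows by the standard resolvent method.

**Lemma S3.** *Under (A1) and (A2), for deterministic $D\in\mathbb R^K$ with uniformly bounded entries,*
$$
\frac1K\sum_k\Big|\{(W+\operatorname{diag}D)_+\}_{kk}-\int x_+\,d\nu_k\Big|\xrightarrow{p}0.
$$

*Proof.* Fix $\zeta$ with $\operatorname{Im}\zeta\ge2$. Let $R=(W+\operatorname{diag}D-\zeta I)^{-1}$ and $\mathfrak m_K=K^{-1}\operatorname{tr}R$. Let $R^{(k)}$ be the resolvent of the minor that omits index $k$. Write $\xi_{\cdot k}$ for column $k$ of $(\xi_{ik})$, and $\Xi_k$ for the matrix of remaining columns. The Schur complement formula gives
$$
R_{kk}=(D_k-\zeta-\xi_{\cdot k}^TB_k\xi_{\cdot k})^{-1},\qquad B_k=(nK)^{-1}\Xi_kR^{(k)}\Xi_k^T.
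$$

The event $\|n^{-1}\Xi_k^T\Xi_k-I\|\le C\delta$ contains $\mathcal E$, and $\Xi_k$ is independent of $\xi_{\cdot k}$. On this event, $\|B_k\|_F^2\le C/K$. Eigenvalue interlacing also gives $\operatorname{tr}B_k=\mathfrak m_K+O(\delta+K^{-1})$. The entries of $\xi_{\cdot k}$ are independent, bounded and centered, with variance $1+O(\delta)$. Given $\Xi_k$, the quadratic form therefore has mean $\operatorname{tr}B_k+O(\delta)$ and variance $O(1/K)$.

Both the quadratic form and $\mathfrak m_K$ have nonnegative imaginary part, so the denominators have modulus at least two. Hence
$$
\frac1K\sum_k|R_{kk}-(D_k-\zeta-\mathfrak m_K)^{-1}|\xrightarrow{p}0.
$$
The contraction property from Section S2 now gives $\mathfrak m_K-\mathfrak m(\zeta)\to0$ in probability.

This proves the assertion with $(x-\zeta)^{-1}$ in place of $x_+$. The complex linear span of these functions is dense in the continuous functions on any compact interval. On $\mathcal E$, all the spectra and supports lie in one such interval, so the assertion follows. ∎

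### S6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on the event of Lemma S2. Optimality gives $\operatorname{tr}\{G(\Sigma'-\hat\Sigma)\}\le0$ for all $0\preceq\Sigma'\preceq MI$. Take $\Sigma'=M\Pi$, where $\Pi$ projects onto the positive eigenspace of $G$. Then
$$
\operatorname{tr}\{G_+(MI-\hat\Sigma)\}+\operatorname{tr}(G_-\hat\Sigma)\le0.
$$
Both terms are nonnegative, so $G_+(MI-\hat\Sigma)=0$ and $G_-\hat\Sigma=0$. In particular,
$$
\operatorname{rank}\Pi\le\|\hat\Sigma\|_F^2/M^2\le CK\varepsilon^2.
$$
The matrix $\delta\{W-S+\mathcal D(S)\}$ has bounded operator norm. Thus (15) gives
$$
\operatorname{tr}G_+=\operatorname{tr}(\Pi G)\le CK\varepsilon^2+o(K\delta)=o(K\delta).
$$
With $N=\delta^{-1}A^{-1/2}G_-A^{-1/2}$, we have shown that
$$
S-N=W+\mathcal D(S)+E_1,\qquad S,N\succeq0,\qquad SN=0,\qquad \|E_1\|_*=o(K). \tag{21}
$$

Take $s$ and $D$ from (11), and let $S^*$ and $N^*$ be the positive and negative parts of $W+\operatorname{diag}D$. By Lemma S3, $\sum_k|S^*_{kk}-s_k|=o_p(K)$. Therefore
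$$
S^*-N^*=W+\mathcal D(S^*)+E_2,\qquad S^*N^*=0,\qquad \|E_2\|_*=o_p(K). \tag{22}
$$

To compare these equations, we first remove the large eigenvalues of $S$. Choose a constant $T$ that, on $\mathcal E$, exceeds both $\|S^*\|$ and $2(\|W\|+\max_k\kappa_k\tau_k)/\kappa_*$. Let $Q$ be the spectral projector of $S$ for eigenvalues above $T$.

The diagonal part of $Q$ lies between $0$ and $I$ and has the same trace as $Q$. Since $Q$ projects onto the leading eigenvectors of $S$, it follows that $\sum_kS_{kk}Q_{kk}\le\operatorname{tr}(SQ)$. Also $NQ=0$ and $T\operatorname{tr}Q\le\operatorname{tr}(SQ)$. Taking the trace of (21) against $Q$ gives
$$
\operatorname{tr}(SQ)\le\frac{\kappa_*}2\operatorname{tr}(SQ)+(1-\kappa_*)\operatorname{tr}(SQ)+o(K).
$$
Hence $\operatorname{tr}(SQ)=o(K)$.

Put $S'=S-SQ$ and $\Delta=S'-S^*$. Then $S'\succeq0$, $S'N=0$ and $\|\Delta\|\le2T$. Subtracting (22) from (21) gives
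$$
\Delta-\operatorname{diag}\{(1-\kappa_k)\Delta_{kk}\}=N-N^*+E_3,\qquad \|E_3\|_*=o_p(K).
$$
Take the trace against $\Delta$, and note that
$$
\operatorname{tr}\{(N-N^*)\Delta\}=-\operatorname{tr}(NS^*)-\operatorname{tr}(N^*S')\le0.
$$
We obtain $\kappa_*\|\Delta\|_F^2\le2T\|E_3\|_*=o_p(K)$. Consequently,
$$
\sum_k|S_{kk}-s_k|\le\operatorname{tr}(SQ)+K^{1/2}\|\Delta\|_F+\sum_k|S^*_{kk}-s_k|=o_p(K).
$$
Since $S_{kk}=a_k\hat\Sigma_{kk}/\delta$ and $s_k=\tau_k+t_k$, this is the assertion about variances. Equation (14) gives the assertion about fixed effects. ∎

*Proof of Corollary 1.* By (A1),
$$
\beta_k^{0T}X_k^TV_kX_k\gamma_k=\sum_jv_{jk}(x_j^T\beta_k^0)(p_{jk}-\tfrac12)\ge c\|\beta_k^0\|^2.
$$
Thus $\|\gamma_k\|\ge c\|\beta_k^0\|$. Parts (a) and (b) now follow from Theorem 1 and Lemma 1.

For (c), take $\tau_{\max}=2$. Theorem 1 holds along every sequence satisfying its conditions. Hence, for each $\epsilon_1>0$, there are $K_0$ and $\alpha_0$ with the following property. Whenever $K\ge K_0$ and $K/n\le\alpha_0$, the first average in Theorem 1 exceeds $\epsilon_1$ with probability at most $\epsilon_0$, uniformly over admissible parameters. Otherwise a sequence of counterexamples would contradict the theorem. Take $\epsilon_1=L(\tau)/4$, and use $a\sigma^2/\delta\to\tau$ and the continuity in Lemma 1(c). ∎

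### S7 Proof of Theorem 2

*Step 1: the bivariate fits.* Each bivariate model is multinomial with $2^{2m}$ cells. Its probabilities are positive and smooth up to the boundary of the covariance set. Let $\rho_{rs}$ be the Euclidean distance between the empirical and true cell probabilities. Put
$$
\rho=\max_{r<s}\rho_{rs},\qquad \bar\rho_k=(K-1)^{-1}\sum_{s\ne k}\rho_{ks}.
$$
Hoeffding's inequality and $\mathbb E\rho_{rs}^2\le1/n$ give
$$
\rho=O_p\{(\log n/n)^{1/2}\},\qquad \sum_k\bar\rho_k^2=O_p(K/n). \tag{23}
$$

At the true fixed effects and zero covariance, write $\epsilon_{jk}=y_{1jk}-p_{jk}$. The scores for $\beta_k$, $\Sigma_{kk}$ and $\Sigma_{rs}$ are, respectively,
$$
X^T\epsilon_k,\qquad \sum_{j<j'}\epsilon_{jk}\epsilon_{j'k}-\sum_j(p_{jk}-\tfrac12)\epsilon_{jk},\qquad (\mathbf 1^T\epsilon_r)(\mathbf 1^T\epsilon_s). \tag{24}
$$
They are linearly independent. By compactness, the information at this point is bounded below uniformly under (A1).

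Take $\sigma_*^2\le M$ and suppose $\rho$ is small. All bivariate maximizers then exist, by the argument in Step 3 of Lemma S1. The Kullback–Leibler divergence from the empirical law to the fitted law is no larger than that to the true law, which is $O(\rho_{rs}^2)$. Pinsker's inequality and (12), applied with two responses, place $\tilde\Psi_{rs}$ within $C(\rho_{rs}+\sigma_*^2)$ of the zero-covariance point.

For small enough $\sigma_*$ and $\rho$, the log-likelihood divided by $n$ is therefore uniformly strongly concave on the segment from $\Psi^0_{rs}$ to $\tilde\Psi_{rs}$. Its gradient at $\Psi^0_{rs}$ is $O(\rho_{rs})$. It follows that
$$
\|\tilde\Psi_{rs}-\Psi_{rs}^0\|\le C\rho_{rs},\qquad n^{-1}H_{rs}=\operatorname{diag}(\mathcal I_r,\mathcal I_s,c_{rs})+O(\rho_{rs}). \tag{25}
$$
Here $\mathcal I_k$ is the univariate information for $\theta_k=(\beta_k,\Sigma_{kk})$, and all blocks have eigenvalues in $[c,C]$. The information is block diagonal because the true responses are independent, and the score for $\Sigma_{rs}$ is the product of their two intercept scores.

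*Step 2: combining the fits.* Each $\Sigma_{rs}$ occurs in only one term of $\ell_{\rm APL}$, so it can be maximized out by a Schur complement. After division by $n(K-1)$, the result is, up to a constant,
$$
U^T(\theta-\theta^0)-\tfrac12(\theta-\theta^0)^TB(\theta-\theta^0).
$$
By (25), the symmetric matrix $B-\operatorname{diag}(\mathcal I_1,\dots,\mathcal I_K)$ has absolute row sums $O(\rho)$. Writing $\tilde\theta_k^{ks}$ for the estimate from pair $(k,s)$, we also have
$$
U_k=\frac{\mathcal I_k}{K-1}\sum_{s\ne k}(\tilde\theta_k^{ks}-\theta_k^0)+O(\rho\bar\rho_k)=O(\bar\rho_k). \tag{26}
$$
Thus $B$ is positive definite. By a Neumann series, the inverse of each principal submatrix is bounded in both operator norm and maximum row sum norm.

The unpenalized maximizer therefore has maximum error $O(\rho)$. At truly nonzero coefficients, $\bar w_d\le w_{kd}\le C$. At truly zero coefficients, $w_{kd}\ge c\rho^{-2}$.

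*Step 3: selection and rate.* We follow the usual optimality argument for adaptive penalties (Zou, 2006). First maximize the penalized criterion with the truly zero penalized coefficients held at zero. On the remaining coordinates, the penalty subgradient has bounded entries. The resulting estimator satisfies
$$
\|\hat\theta-\theta^0\|_\infty\le C(\rho+\lambda_*),\qquad
\|\hat\theta-\theta^0\|^2\le C\Big(\sum_k\bar\rho_k^2+K\lambda_*^2\Big).
$$
In particular, its truly nonzero coefficients are nonzero with probability tending to one.

At each omitted coordinate, the gradient of the quadratic part is $O(\rho+\lambda_*)$. By (23) and (A3), this is smaller than $c\lambda_*\rho^{-2}\le\lambda_*w_{kd}$, simultaneously for all such coordinates, with probability tending to one. Taking the group subgradient to be zero there verifies the optimality conditions of the unrestricted problem. By strict concavity, this estimator is APLES. Parts (a) and (b) follow from (23) and (A3).

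*Step 4: the boundary limit.* Under the assumptions of (c), $\rho=O_p(n^{-1/2})$, no coefficient is omitted, and $X_k=X$. By (26), $\hat\theta_k^{\rm P}$ equals the average of the $\tilde\theta_k^{ks}$ up to $o_p(n^{-1/2})$.

In each bivariate fit, the derivative in $\beta_k$ vanishes. With probability tending to one, increasing $\Sigma_{kk}$ is feasible, so the derivative in $\Sigma_{kk}$ is nonpositive. By (24), the cross-information between these parameters is $-X^TV_kX\gamma_k$, and the profiled information for $\Sigma_{kk}$ is $\kappa_ka_k^2/2$. Taylor expansion gives
$$
n^{1/2}(\tilde\beta_k^{ks}-\beta_k^0)=\mathcal Z_n+\gamma_kn^{1/2}\tilde\Sigma_{kk}^{ks}+o_p(1),\qquad
n^{1/2}\tilde\Sigma_{kk}^{ks}\ge(\mathcal Z_n')_+-o_p(1).
$$
Here $\mathcal Z_n$ and $\mathcal Z_n'$ are normalized sums of univariate scores and do not depend on $s$. They converge jointly to centered normal variables $\mathcal Z$ and $\mathcal Z'$, with $\operatorname{Var}\mathcal Z'=2/(\kappa_ka_k^2)>0$.

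Average over $s$. By tightness, every subsequential limit of $n^{1/2}(\hat\beta_k^{\rm P}-\beta_k^0)$ has the form $\mathcal Z+\gamma_k\mathcal T$ with $\mathcal T\ge\mathcal Z'_+$. Since $\gamma_k\ne0$, its inner product with $\gamma_k$ has strictly positive mean. It cannot be centered normal. ∎
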